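# Optimal Conditioning of Calibrated Surrogate Utilities for the F-measure and Jaccard Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The F$_\beta$-measure and Jaccard index are usually optimized by searching over a threshold or a cost. Bao and Sugiyama (2020) proposed instead to maximize one surrogate utility by gradient ascent and to predict with the sign of the score. We determine how well conditioned any such surrogate can be, allowing every functional of the joint law of score and label. With class prior $\pi$, the least condition number of a calibrated surrogate is $(1+o(1))/(\beta\sqrt\pi)$ as $\pi\to0$, where $\beta=1$ for the Jaccard index. For smooth functions of finitely many expectations, it is $(4+o(1))/(\beta^2\pi)$, and the losses cannot be twice differentiable at the origin. Approximate calibration has sharp limits as well. Excess utility $\varepsilon$ requires, and is achieved with, condition number $\Theta(\min\{\varepsilon^{-2/3},\pi^{-1/2}\})$. Below the calibration threshold, condition number $\kappa\ge2$ guarantees at best a fraction $(1+o(1))(\kappa-1)\beta\sqrt\pi$ of the optimal utility, and this fraction is attained.

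## 1 Introduction

When positive examples are rare, classifiers are commonly scored by the F$_\beta$-measure or the Jaccard index. The Bayes rule for these metrics thresholds the class posterior at a level that depends on the whole distribution (Koyejo et al., 2014). Most consistent methods find this level in a second stage or an outer loop.

Bao and Sugiyama (2020) sought to remove that search by using a single objective that is both calibrated and easy to maximize. Their surrogate is a ratio of two expectations. Their sufficient condition for calibration is *$\tau$-discrepancy*, a jump in the slope of the loss at the origin. They left necessary conditions open.

We ask how far this approach can be taken if the surrogate is designed freely. We measure tractability by the condition number, which controls the linear convergence rate of gradient methods. For accuracy, or any fixed misclassification costs, least squares with shifted labels is calibrated and has condition number one at every class prior. For the F$_\beta$-measure and Jaccard index, we show that calibration forces ill-conditioning under class imbalance, and we determine the amount (Table 1).

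**Table 1.** Least condition number for the F$_1$-measure and Jaccard index.

| Requirement | Surrogates | Least condition number |
|---|---|---|
| Calibration | all | between $\sqrt{1/\pi}$ and $\sqrt{1/\pi+1}$ |
| Calibration | finitely many expectations | $4/\pi+O(1)$ |
| Excess utility at most $\varepsilon$ | all | $\Theta(\min\{\varepsilon^{-2/3},\pi^{-1/2}\})$ |
| Fixed fraction $\alpha$ of the optimum | all | $(1+o(1))\,\alpha/\sqrt\pi$ |

**Contributions:** (i) *Optimal surrogates* (Sec. 3): We give two explicit smooth and strongly concave calibrated surrogates, each asymptotically optimal in its class. (ii) *Necessary conditions* (Sec. 4): We prove matching lower bounds. They are local, so they also cover quasi-concave ratios. For surrogates built from finitely many expectations, a discrepancy at the origin is necessary, in the second derivative. (iii) *Approximate calibration* (Sec. 5): We determine the trade-off between conditioning and both additive and multiplicative error.

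## 2 Preliminaries

Fix $\pi\in(0,1)$ and $\beta>0$, and put $p\doteq\beta^2\pi$. We work on $\Omega=[0,1]$ with Lebesgue measure and label $Y=\mathbf 1_{\{\omega<\pi\}}\in\{0,1\}$. A *feature* $X$ is a random vector on $\Omega$, with posterior $\eta\doteq\mathbb E[Y\mid X]$. Every distribution with class prior $\pi$ can be realized in this way.

A *score* is a bounded random variable $f$, and it predicts the positive class on $\{f>0\}$. The classifiers for $X$ are the $X$-measurable scores. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $u_\pm\doteq\max\{\pm u,0\}$. In the theorems, implicit constants depend only on $\beta$.

Let $T(f)\doteq\mathsf{TP}/(\mathsf{TP}+\mathsf{FP}+p)$. The true utility $\mathcal U$ is either the F$_\beta$-measure $(1+\beta^2)T$ or, with $\beta=1$, the Jaccard index $T/(1-T)=\mathsf{TP}/(\mathsf{FP}+\pi)$. Write $t^\dagger$ and $\mathcal U^\dagger$ for the optimal values of $T$ and $\mathcal U$.

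Since $T(f)\ge t$ is equivalent to $\mathbb E[(\eta-t)\mathbf 1_{\{f>0\}}]\ge pt$, the number $t^\dagger$ is the unique root of the known equation (see Chzhen, 2019)
$$\mathbb E(\eta-t^\dagger)_+=p\,t^\dagger. \tag{1}$$
Moreover, $f$ is Bayes optimal exactly when $f>0$ on $\{\eta>t^\dagger\}$ and $f\le0$ on $\{\eta<t^\dagger\}$. Both metrics satisfy
$$\mathcal U^\dagger\le(1+\beta^2)t^\dagger,\qquad \mathcal U^\dagger-\mathcal U\ge t^\dagger-T,\qquad \mathcal U/\mathcal U^\dagger\le T/t^\dagger. \tag{2}$$

**Definition 1 (Surrogate utility).** A *surrogate* is a real functional $S(f)$ that depends only on the joint law of $(f,Y)$. It may depend on $\pi$ and $\beta$. We assume that it has a gradient $G(f)\in L^2$, meaning that $\frac{d}{ds}S(f+sh)|_{s=0}=\langle G(f),h\rangle$ for all bounded $h$. Its restriction $S_X$ to $X$-measurable scores has gradient $G_X(f)\doteq\mathbb E[G(f)\mid X]$.

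Consider all features $X$ and all maximizing sequences $(f_l)$ of $S_X$. The *regret* of $S$ is the supremum of $\limsup_l(\mathcal U^\dagger-\mathcal U(f_l))$. Its *approximation ratio* is the infimum of $\liminf_l\mathcal U(f_l)/\mathcal U^\dagger$. It is *calibrated* if its regret is zero.

This is the calibration notion of Bao and Sugiyama (2020, Definition 7).

**Definition 2 (Condition number).** For $0<\mu\le L$, consider the inequalities
$$\mu\|f-f'\|^2\le\langle G(f')-G(f),\,f-f'\rangle\le L\|f-f'\|^2. \tag{3}$$
The *condition number* of $S$ is the least $L/\mu$ for which (3) holds for all scores. The *local condition number at $X$* is the infimum of $L/\mu$ for which (3) holds for all $X$-measurable scores in some sup-norm ball around a maximizer of $S_X$. Either number is infinite if no such constants exist.

**Definition 3 (Tractable and moment surrogates).** A surrogate is *tractable* if:

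1. $G$ is $L^2$-Lipschitz on each uniformly bounded set of scores;
2. $\{S\ge c\}$ is convex for every $c>0$;
3. for every $X$, $\sup S_X>0$ and each stationary point of $S_X$ with positive value is a maximizer.

It is a *moment surrogate* if
$$S(f)=\Phi\big(\mathbb E\phi_1(f,Y),\dots,\mathbb E\phi_n(f,Y)\big),$$
where $\Phi$ and all $\phi_j(\cdot,y)$ have locally Lipschitz derivatives, and $\Phi$ is defined on an open set containing the attainable moments.

Any surrogate with finite condition number becomes tractable after a constant is added. The ratios of Bao and Sugiyama are tractable moment surrogates whenever their convex loss $\phi\ge0$ has a locally Lipschitz derivative and $\inf\phi<1$.

## 3 Surrogate Utilities and Optimization

This section gives two constructions. Both are defined on all of $L^2$, and their guarantees hold there too. The theorems are proved in App. A.

Say that $f$ *thresholds at $s$* if $f>0$ on $\{\eta>s\}$ and $f<0$ on $\{\eta<s\}$.

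**Lemma 4.** Let $S$ have finite condition number. Suppose that the maximizer $f^*$ of $S_X$ thresholds at $s=\alpha t^\dagger$, where $0<\alpha\le1$. Then every maximizing sequence satisfies $\liminf_l\mathcal U(f_l)\ge\alpha\,\mathcal U^\dagger$.

*Proof.* Strong concavity gives $f_l\to f^*$ in $L^2$. Hence, along the sequence,
$$(1-s)\mathsf{TP}-s\,\mathsf{FP}=\mathbb E[(\eta-s)\mathbf 1_{\{f_l>0\}}]\to\mathbb E(\eta-s)_+\ge pt^\dagger .$$
This gives $T\ge s-o(1)$, which settles the F$_\beta$-measure. For the Jaccard index, $p=\pi\ge\mathsf{TP}$, so
$$s(\mathsf{FP}+\pi)\le(1-s)\mathsf{TP}-\pi(t^\dagger-s)+o(1)\le(1-t^\dagger)\mathsf{TP}+o(1).\qquad\square$$

### 3.1 Least Squares with a Cone Penalty

Put
$$\bar\Lambda\doteq1+1/p,\qquad \bar\kappa\doteq\sqrt{\bar\Lambda},\qquad \theta\doteq1+1/\bar\kappa,$$
and consider the closed convex cone $\mathcal C\doteq\{h\in L^2: h\ge\theta\,\mathbb Eh\}$. For $1<\kappa\le\bar\kappa$, define
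$$S^{\rm cone}_\kappa(f)\doteq-\tfrac12\|g-Y+\theta\pi\|^2-\tfrac{\kappa-1}{2}\operatorname{dist}^2(g,\mathcal C),\qquad g\doteq f-\theta\pi/\kappa .$$

**Theorem 5.** $S^{\rm cone}_\kappa$ is a surrogate with condition number at most $\kappa$. With $\alpha=(\kappa-1)/(\bar\kappa-1)$, its maximizer for each $X$ is
$$f^*=\kappa^{-1}\big(\eta-\alpha t^\dagger+(\kappa-1)(\eta-t^\dagger)_+\big).$$
Its approximation ratio is therefore at least $\alpha$, and $S^{\rm cone}_{\bar\kappa}$ is calibrated.

Projection onto $\mathcal C$ reduces to one monotone scalar equation (App. A). On a sample, the gradient can therefore be computed by sorting the scores.

### 3.2 A Second-order Discrepant Loss

The next surrogate uses the asymmetric square of Newey and Powell (1987), whose second derivative jumps by a factor $\tau$ at the origin. For $\tau>0$ outside $[1/\bar\Lambda,1]$, define
$$S^{\rm mom}_\tau(f)\doteq\mathbb E\Big[Yf-\tfrac{\tau}{2}f_+^2-\tfrac12f_-^2\Big]-\tfrac k2(\mathbb Ef-\pi)^2,\qquad k\doteq\frac{\tau}{p(1-\bar\Lambda\tau)} .$$
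For $\Lambda>1$, put
$$\Gamma_\Lambda(\tau)\doteq\frac{\tau(1-\Lambda\tau)}{1-\tau},\qquad H(\Lambda)\doteq\big(\sqrt\Lambda+\sqrt{\Lambda-1}\big)^2 .$$

**Theorem 6.** $S^{\rm mom}_\tau$ is a calibrated moment surrogate with condition number at most $\max\{\Gamma_{\bar\Lambda}(\tau),1/\Gamma_{\bar\Lambda}(\tau)\}$. For $\tau=1+(1+p)^{-1/2}$, this bound equals $H(\bar\Lambda)$.

## 4 Calibration Analysis: Bridging Ties and Curvature

We now show that neither construction can be improved beyond lower-order terms. The proofs are in App. C.

The obstruction is a large set on which the posterior equals the optimal threshold. For $\pi/(1+p)\le t<1/(1+\beta^2)$, let $X_t$ be a feature that distinguishes three parts of $\Omega$:

- a part of mass $r\doteq pt/(1-t)$ with $\eta=1$;
- a *tie set* $A$ of mass $m\doteq(\pi-r)/t$ with $\eta=t$;
- the remainder, possibly null, with $\eta=0$.

On $A$, the feature also reveals a uniform variable independent of $Y$. These masses are feasible because $r<\pi$ and $r+m=\pi/t-p\le1$. By (1), $t^\dagger=t$.

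Labeling $A$ positive and labeling it negative are both Bayes optimal. The denominators of $T$ under these two choices have ratio
$$\Lambda(t)\doteq\frac{m+r+p}{r+p}=\frac{1-t}{\beta^2t}.$$
For the Jaccard index, $\Lambda(t)=1/\mathcal U^\dagger$.

**Theorem 7 (General surrogates).** Every tractable calibrated surrogate has local condition number at least $\sqrt{\Lambda(t)}$ at $X_t$.

For a moment surrogate, the contribution of a tied example with score $u$ is
$$\psi(u)\doteq\sum_j\partial_j\Phi\cdot\big(t\,\phi_j(u,1)+(1-t)\phi_j(u,0)\big),$$
where $\partial_j\Phi$ is evaluated at the maximizer for $X_t$.

**Theorem 8 (Moment surrogates).** Let a tractable calibrated moment surrogate have finite local condition number $\kappa$ at $X_t$, and write $\Lambda=\Lambda(t)$. Then $\kappa\ge H(\Lambda)$.

If $\psi$ has one-sided second derivatives at zero, they are negative, and $\tau\doteq\psi''(0+)/\psi''(0-)$ satisfies
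$$\tau\notin[1/\Lambda,1],\qquad \kappa\ge\max\{\Gamma_\Lambda(\tau),1/\Gamma_\Lambda(\tau)\}.$$
In particular, the functions $\phi_j(\cdot,y)$ cannot all be twice differentiable at zero.

For the Jaccard index, this necessary condition reads "$\tau<\mathcal U^\dagger$ or $\tau>1$".

The largest value of $\Lambda(t)$ is $\Lambda_0\doteq\bar\Lambda-\beta^{-2}$. Combining Theorems 5–8 gives the following.

**Corollary 9.** The infimum of the condition numbers of calibrated surrogates lies in $[\sqrt{\Lambda_0},\sqrt{\bar\Lambda}]$. For calibrated moment surrogates, it lies in $[H(\Lambda_0),H(\bar\Lambda)]$.

For example, take the F$_1$-measure with $\pi=0.01$. The first infimum is between $10$ and $10.05$. The second is between $397$ and $402$, however many moments are used.

**Remark (class weights):** Theorems 7 and 8 also hold if (3) is measured in a class-weighted $L^2$ norm. On $X_t$-measurable scores, the weights are constant on each of the three parts. The proofs discard the two parts outside $A$, so the weights only rescale $\mu$ and $L$ by a common factor.

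**Remark (first-order discrepancy):** A jump in the *first* derivative does not by itself give calibration. Take the loss of Bao and Sugiyama with $0<\tau<1$, namely $\phi(u)=\log_2(1+e^{-u})$ for $u\le0$ and $\phi(u)=\log_2(1+e^{-\tau u})$ for $u>0$. Their Jaccard surrogate is $N/D$, where
$$N=\mathbb E[\eta(1-\phi(f))],\qquad D=\pi+\mathbb E[(1-\eta)\phi(-f)].$$
Let $\eta\in\{0,1\}$ except on a small atom with $\eta=1/2$. The supremum $\lambda$ of $N/D$ tends to one as the atom shrinks. Thus we may assume $\tau\le\lambda\le1$, as their Theorem 10 requires.

The one-sided derivatives show that $\phi(u)+\lambda\phi(-u)$ is minimized at $u=0$. Along a maximizing sequence, $D$ is bounded, so $N-\lambda D\to0$. Setting $f=0$ on the atom does not decrease $N-\lambda D$, and $D\ge\pi$, so the sequence remains maximizing. It now labels the atom negative, although $t^\dagger<1/2$. Hence this surrogate is not calibrated. Their stationarity argument relies on a standing differentiability assumption, which fails at these scores.

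## 5 Approximation Analysis: Bridging Conditioning and Regret

The proofs for Sec. 4 use arbitrarily small perturbations of a tie. One might therefore expect a small tolerance to restore a constant condition number. The next two theorems determine what a tolerance gains. They are proved in App. D.

**Theorem 10 (Additive error).** Uniformly over $\pi\in(0,1)$ and $\varepsilon\in(0,1]$, the infimum of the condition numbers of surrogates with regret at most $\varepsilon$ is
$$\Theta\big(\min\{\varepsilon^{-2/3},\ \pi^{-1/2}\}\big).$$
The upper bound is attained by a surrogate that is exactly calibrated on every distribution with $\mathcal U^\dagger\ge\varepsilon$.

Thus regret $\pi^{3/4}$ already costs as much as exact calibration, up to a constant. The surrogate attaining $\varepsilon^{-2/3}$ is obtained by convex interpolation. We do not claim that it can be evaluated efficiently.

**Theorem 11 (Multiplicative error).** Let $\alpha^*(\kappa)$ be the supremum of the approximation ratios of surrogates with condition number at most $\kappa$. As $\pi\to0$, uniformly over $2\le\kappa\le\bar\kappa$,
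$$(\kappa-1)\beta\sqrt\pi\ \le\ \alpha^*(\kappa)\ \le\ \big(1+O(\pi^{1/8})\big)(\kappa-1)\beta\sqrt\pi .$$

The cone surrogates are therefore asymptotically optimal throughout this range. Both impossibility proofs use only three distributions, each with at most three feature values.

## 6 Related Work

*(i) Surrogate optimization:* The closest work is Bao and Sugiyama (2020), which supplies the problem and the idea of a discrepancy at the origin. Nordström et al. (2020) carried the approach to segmentation. Nordström et al. (2023) proved a calibration result for soft Dice, which is linear-fractional on a box and has no strong concavity. We know of no earlier lower bound on the conditioning of calibrated surrogates for these metrics.

*(ii) Threshold and cost search:* Plug-in rules are analyzed by Koyejo et al. (2014), Kotłowski and Dembczyński (2017), Chzhen (2019) and Della Vecchia (2026). Parambath et al. (2014) and Mao et al. (2025) search over costs, and Kotłowski et al. (2026) track the optimal cost online.

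*(iii) Limits of smooth surrogates:* For decomposable losses, Frongillo and Waggoner (2021) show that smoothness and strong convexity force square-root regret transfer. Osokin et al. (2017) and Struminsky et al. (2018) relate calibration to optimization complexity in structured prediction. The obstruction found here is different: it arises with two labels, and it disappears when the threshold is fixed.

**Remark:** Our bounds concern the conditioning of one objective whose maximizer is decoded by its sign. They are not running-time bounds for arbitrary algorithms. The methods in (ii) can use least-squares subproblems with condition number one, so our results measure the cost of absorbing their search into the objective.

## 7 Conclusion

A single smooth and strongly concave objective can be calibrated for the F$_\beta$-measure and Jaccard index. Its best condition number has order $\pi^{-1/2}$ in general and $\pi^{-1}$ for moment surrogates, and we identified both leading constants. We also gave matching bounds for additive and multiplicative approximation. An efficiently computable surrogate attaining the exponent $2/3$ remains to be found.

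---

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Theorem 5

Put $\gamma\doteq1/(\bar\kappa-1)$. Since $p=1/(\bar\kappa^2-1)$, we have
$$\theta(\gamma-p)=\gamma,\qquad \theta(1+p)=1+\gamma.$$
The operator $Mh\doteq h-\theta\,\mathbb Eh$ is self-adjoint and invertible, and $\mathcal C=\{h: Mh\ge0\}$.

For $x\in L^2$, let $t$ be the unique root of $\mathbb E(x-t)_+=pt$. We claim that the projection $\Pi$ onto $\mathcal C$ satisfies
$$\Pi(Mx)=(x-t)_+-\gamma t. \tag{4}$$
Call the right side $h$, and let $\xi=(t-x)_+$. The first identity for $\theta$ gives $Mh=(x-t)_+$, so $h\in\mathcal C$. Since $\mathbb E\xi=(1+p)t-\mathbb Ex$, the second gives $Mx-h=-M\xi$. For $h'\in\mathcal C$, it follows that
$$\langle Mx-h,h'\rangle=-\langle\xi,Mh'\rangle\le0,$$
with equality at $h'=h$. This proves (4). It also shows that $\operatorname{dist}(g,\mathcal C)$ depends only on the law of $g$.

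The function $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is convex with $1$-Lipschitz gradient $I-\Pi$. Hence (3) holds with $\mu=1$ and $L=\kappa$.

Let $z=M\eta=\eta-\theta\pi$. The score $g=\Pi z+(z-\Pi z)/\kappa$ is $X$-measurable by (4), and $\Pi g=\Pi z$. It therefore solves the stationarity equation
$$g-z+(\kappa-1)(g-\Pi g)=0.$$
Substituting (4) with $x=\eta$ gives the stated $f^*$. This score thresholds at $\alpha t^\dagger$, so Lemma 4 applies. $\square$

### A.2 Proof of Theorem 6

We have $1+k=(1-\tau)/(1-\bar\Lambda\tau)>0$. If $\tau>1$, then $k<0$, and (3) holds with $(\mu,L)=(1+k,\tau)$. If $\tau<1/\bar\Lambda$, then $k>0$, and it holds with $(\mu,L)=(\tau,1+k)$. In both cases $\tau/(1+k)=\Gamma_{\bar\Lambda}(\tau)$.

Let $f^*=(\eta-t^\dagger)_+/\tau-(t^\dagger-\eta)_+$. By (1),
$$\mathbb Ef^*-\pi=pt^\dagger/\tau-(1+p)t^\dagger=t^\dagger/k.$$
Thus the gradient $\eta-\tau f^*_++f^*_--k(\mathbb Ef^*-\pi)$ vanishes. Lemma 4 gives calibration.

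Finally, for $\tau>1$ and any $\Lambda>1$,
$$\Gamma_\Lambda(\tau)=2\Lambda-1+\Lambda(\tau-1)+\frac{\Lambda-1}{\tau-1}\ge H(\Lambda), \tag{5}$$
with equality at $\tau=1+\sqrt{1-1/\Lambda}$. $\square$

## B Two Inequalities for Gradients

A score is *simple* if it takes finitely many values. Put
$$q(d,h)\doteq(d-\mu h)(Lh-d).$$
Then $q(d,h)\ge0$ exactly when $h$ lies between $d/L$ and $d/\mu$.

Part (a) below is a standard property of derivatives of law-invariant functionals (see Carmona and Delarue, 2018). Part (b) is the usual co-coercivity inequality. We include short proofs.

**Lemma 12.**

(a) For simple $f$, the gradient $G(f)$ is constant on each level set of $(f,Y)$. The constants depend only on the level and on the law of $(f,Y)$.

Suppose further that $\eta$ is simple and that (3) holds on an open sup-norm ball $\mathcal B$ of $X$-measurable scores. Write $V=-G_X$.

(b) For simple $f,f'\in\mathcal B$, we have $\mathbb E\,q\big(V(f)-V(f'),f-f'\big)\ge0$.

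(c) Let $E,E'$ be disjoint $X$-measurable sets of equal positive mass, with $\eta$ constant on $E\cup E'$. Let a simple $f\in\mathcal B$ be constant on each set, and suppose that exchanging these two values keeps it in $\mathcal B$. Then
$$q\big(V(f)|_E-V(f)|_{E'},\ f|_E-f|_{E'}\big)\ge0.$$

*Proof.* (a) Let $(f,Y)$ and $(f',Y)$ have the same law, and let $E,E'$ be subsets of equal mass of corresponding level sets. Then $S(f+s\mathbf 1_E)=S(f'+s\mathbf 1_{E'})$ for all $s$. Hence $\mathbb E[G(f)\mathbf 1_E]=\mathbb E[G(f')\mathbf 1_{E'}]$. Taking $f'=f$ gives constancy, and the general case gives the second claim.

(b) Restrict to the finite-dimensional space of functions of $(f,f',\eta)$. By (a), $V$ takes values in this space. After mollification, the Hessian of $-S-\frac{\mu+L}4\|\cdot\|^2$ has norm at most $(L-\mu)/2$ near the segment from $f$ to $f'$. Passing to the limit gives
$$\big\|V(f)-V(f')-\tfrac{\mu+L}2(f-f')\big\|\le\tfrac{L-\mu}2\|f-f'\|, \tag{6}$$
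which is equivalent to (b).

(c) Apply (b) to $f$ and the exchanged score. By (a), the exchange also exchanges the values of $V$ on $E$ and $E'$, and leaves its other values unchanged. $\square$

## C Proofs for Section 4

Throughout this appendix, $S$ is tractable and calibrated, and $\Lambda=\Lambda(t)$. We assume that (3) holds with $\mu<L$ in a ball of $X_t$-measurable scores around a maximizer $f_0$. Write $\mathbb E_A$ for the conditional mean on $A$, and put
$$V_\epsilon(h)\doteq-G_{X_t}(f_0+\epsilon h)/\epsilon .$$

Call a simple $X_t$-measurable function $z$ on $A$ *balanced* if $\mathbb E_Az_-=\Lambda\,\mathbb E_Az_+$. For such $z$, put
$$e\doteq-\mathbb E_Az=(\Lambda-1)\mathbb E_Az_+ .$$
Its *cells* are its level sets $A_i$ and the non-null parts of $X_t$ outside $A$.

### C.1 Perturbing the Tie

**Lemma 13.** We have $f_0=0$ on $A$, and there is $w>0$ with the following property. For every balanced $z$ and all small $\epsilon>0$, there is a function $h^\epsilon$, constant on cells and bounded uniformly in $\epsilon$, such that
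$$V_\epsilon(h^\epsilon)=w(z+e)\mathbf 1_A+O(\sqrt\epsilon),\qquad h^\epsilon>0\text{ on }\{z>0\},\qquad h^\epsilon\le0\text{ on }\{z<0\}.$$
Every limit point $h$ of $h^\epsilon$ satisfies
$$\mathbb E_A\,q\big(w(z+e),h\big)\ge0,\qquad q\big(w(z_i-z_j),h_i-h_j\big)\ge0, \tag{7}$$
where subscripts denote values on $A_i$ and $A_j$.

*Proof.* *The base point.* The maximizers of $S_{X_t}$ form a convex set, so local strong concavity makes $f_0$ unique. It is then invariant under measure-preserving rearrangements of the uniform variable, and hence constant on $A$. Stationarity and Lemma 12(a) give
$$G(f_0)=w(Y-t)\mathbf 1_A$$
for some $w$.

If $w=0$, then $f_0$ is also stationary for the noiseless feature $X=\omega$. It would then be a maximizer for that feature, and hence Bayes optimal. This is impossible, because $f_0$ is constant on $A$, where both labels occur. So $w\ne0$.

*The perturbation.* Since $\mathbb E_A(z+e)=0$, we can repartition $A$ into sets $A_i^\epsilon$ such that
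$$\mathbb P(A_i^\epsilon)=\mathbb P(A_i),\qquad \mathbb E[Y\mid A_i^\epsilon]=t+\epsilon(z_i+e),\qquad \mathbb P(A_i^\epsilon\triangle A_i)=O(\epsilon).$$
Let $X^\epsilon$ reveal only the perturbed cell, with the cells outside $A$ unchanged. Its optimal threshold is $t+\epsilon e$. Indeed, $m/(\Lambda-1)=r+p$ gives
$$r(1-t-\epsilon e)+\epsilon m\,\mathbb E_Az_+=p(t+\epsilon e).$$

Let $h$ be constant on the original cells, and let $\tilde h$ take the same values on the perturbed cells. Uniformly for bounded $h$, we have $\|h-\tilde h\|=O(\sqrt\epsilon)$. The Lipschitz property of $G$ gives
$$\|G(f_0+\epsilon\tilde h)-G(f_0+\epsilon h)\|=O(\epsilon^{3/2}),\qquad \|G(f_0+\epsilon h)-G(f_0)\|=O(\epsilon).$$
By Cauchy–Schwarz,
$$\mathbb E[G(f_0+\epsilon\tilde h)\mathbf 1_{A_i^\epsilon}]=\mathbb E[G(f_0)\mathbf 1_{A_i^\epsilon}]+\mathbb E\big[(G(f_0+\epsilon h)-G(f_0))\mathbf 1_{A_i}\big]+O(\epsilon^{3/2}).$$
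The same estimate applies to the cells outside $A$. Cell by cell, the gradient of $S_{X^\epsilon}$ at $f_0+\epsilon\tilde h$ is therefore
$$\epsilon\big(w(z+e)\mathbf 1_A-V_\epsilon(h)+O(\sqrt\epsilon)\big).$$

*The perturbed maximizer.* We have $\langle V_\epsilon(h),h\rangle\ge\mu\|h\|^2$. For small $\epsilon$, the gradient thus points inward on the sphere $\|h\|=1+\|w(z+e)\mathbf 1_A\|/\mu$. The maximum over the enclosed ball is attained at an interior point $h^\epsilon$.

The corresponding score is stationary and has value at least $S(f_0)>0$. It is therefore a global maximizer, and so it is Bayes optimal. Hence $f_0+\epsilon h^\epsilon$ is positive on $\{z>0\}$ and nonpositive on $\{z<0\}$. Taking any nonzero balanced $z$ and letting $\epsilon\to0$ shows that $f_0=0$ on $A$. The sign conditions on $h^\epsilon$ follow.

*The limit.* Apply Lemma 12(b) to $f_0+\epsilon h^\epsilon$ and $f_0$, divide by $\epsilon^2$, and pass to the limit. The terms outside $A$ are $q(0,h)\le0$, so dropping them gives the first inequality in (7). Lemma 12(c), applied to subsets of $A_i$ and $A_j$, gives the second. Finally, $z_i>0>z_j$ implies $h_i\ge h_j$, which rules out $w<0$. $\square$

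### C.2 Proof of Theorem 7

Rescale $S$ and its argument by positive constants so that $w=\mu=1$ and $L=\kappa$. We must show that $\kappa^2\ge\Lambda$, so we may assume $\kappa\le\Lambda$.

Choose a balanced $z$ with values $\Lambda+1$, $-(\Lambda+1)$ and $-\nu$, where the last value has conditional mass $\nu$. As $\nu\downarrow0$, the other two masses tend to $1/(\Lambda+1)$ and $\Lambda/(\Lambda+1)$, and $e\to\Lambda-1$.

Let $h_1,h_2,h_3$ be the corresponding values of a limit point from Lemma 13. We have $h_1\ge0\ge h_3$. By the second inequality in (7), all three values stay bounded as $\nu\downarrow0$, and
$$h_1\le\Lambda+1+\nu,\qquad h_2\le-(\Lambda+1-\nu)/\kappa .$$
Let $\nu\downarrow0$ along a convergent subsequence. The first inequality in (7) becomes
$$q(2\Lambda,h_1)+\Lambda\,q(-2,h_2)\ge0.$$

The function $q(d,\cdot)$ increases up to $d(\kappa+1)/(2\kappa)$. Since $\kappa\le\Lambda$, both limiting upper bounds lie in the increasing range. Therefore
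$$0\le q(2\Lambda,\Lambda+1)+\Lambda\,q\Big(-2,-\frac{\Lambda+1}\kappa\Big)=(\Lambda^2-1)\Big(\kappa-\frac\Lambda\kappa\Big).\qquad\square$$

### C.3 Proof of Theorem 8

Rescale $S$ so that $w=1$.

*Step 1: a limiting operator.* For a simple $X_t$-measurable $h$, put $\sigma=\mathbb E_Ah$, and let $h^\circ$ list its values outside $A$. Because $f_0$ is constant on $A$, the moment vector of $f_0+\epsilon h$ differs from that of $f_0$ by $\epsilon$ times a linear function of $(\sigma,h^\circ)$, plus $O(\epsilon^2)$. Using $G=\sum_j\partial_j\Phi\cdot\phi_j'(f,Y)$, we obtain, uniformly for bounded $h$,
$$V_\epsilon(h)=\begin{cases}c_\epsilon(h)+k_\epsilon(\sigma,h^\circ)+O(\epsilon)&\text{on }A,\\ k^\circ_\epsilon(\sigma,h^\circ)+O(\epsilon)&\text{outside }A.\end{cases}$$
Here $c_\epsilon(u)=-\psi'(\epsilon u)/\epsilon$, and $\psi'(0)=0$ by stationarity.

The functions $c_\epsilon,k_\epsilon,k_\epsilon^\circ$ are difference quotients of locally Lipschitz functions. They vanish at zero and have a common Lipschitz constant on balls with radius of order $1/\epsilon$. By Arzelà–Ascoli, they converge locally uniformly along some sequence $\epsilon\downarrow0$ to functions $c,k,k^\circ$.

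The limiting operator satisfies the inequalities in Lemma 12(b) and (c). By (c), all difference quotients of $c$ lie in $[\mu,L]$. By (b), $k^\circ(\sigma,\cdot)$ is strongly monotone, so it has a unique zero $h^\circ(\sigma)$. Define
$$K(\sigma)\doteq k(\sigma,h^\circ(\sigma)),\qquad \tilde V(h)\doteq c(h)+K(\mathbb E_Ah)\quad\text{on }A.$$
Then $K(0)=0$. Dropping the nonpositive terms outside $A$ shows that $\tilde V$ satisfies (6) in $L^2(A)$. In particular, $K$ is continuous, and
$$\frac{\mathbb E_A[(\tilde V(h)-\tilde V(h'))(h-h')]}{\mathbb E_A(h-h')^2}\in[\mu,L]. \tag{8}$$

*Step 2: a functional equation.* By Lemma 13, each balanced $z$ admits an $h$ with
$$c(h)=z+e-K(\mathbb E_Ah),\qquad h\ge0\text{ on }\{z>0\},\qquad h\le0\text{ on }\{z<0\}.$$
If $z$ takes both values $\pm\nu$, this forces $|e-K(\mathbb E_Ah)|\le\nu$.

Given any balanced law, mix it with weight $\nu$ of the balanced law on $\{\pm\nu\}$, and let $\nu\downarrow0$. By continuity,
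$$K\big(\mathbb E_A\,c^{-1}(z)\big)=e\qquad\text{for every balanced }z. \tag{9}$$

*Step 3: $c$ is linear on each half-line.* Fix $e>0$. The values of $\mathbb E_Ac^{-1}(z)$ over balanced $z$ with this $e$ form an interval, since their laws can be mixed. By (9), these intervals are disjoint for distinct $e$. All but countably many of them are therefore single points.

For $u,v>0$ and small $e$, put mass $e/((\Lambda-1)u)$ at $u$, mass $\Lambda e/((\Lambda-1)v)$ at $-v$, and the rest at zero. This law is balanced, and
$$\mathbb E_Ac^{-1}(z)=\frac e{\Lambda-1}\Big(\frac{c^{-1}(u)}u+\Lambda\frac{c^{-1}(-v)}v\Big).$$
Comparing any two pairs $(u,v)$ at a small non-exceptional $e$ shows that the bracket is constant. Hence $c(u)=c_+u_+-c_-u_-$ for some $c_\pm\in[\mu,L]$. Put $\tau=c_+/c_-$. If $\psi''(0\pm)$ exist, then $c_\pm=-\psi''(0\pm)$.

*Step 4: the bound.* Equation (9) now reads
$$K\Big(\frac{(1-\Lambda\tau)\,e}{(\Lambda-1)c_+}\Big)=e\qquad(e>0).$$
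Since $K(0)=0$, we have $\tau\ne1/\Lambda$. On an open half-line, $K$ is thus linear with slope $k_*=(\Lambda-1)c_+/(1-\Lambda\tau)$.

Choose $h$ equal to $-1$ on a subset of conditional mass $1-\nu$, and choose its remaining value so that $\mathbb E_Ah$ lies in this half-line. Add a small constant to $h$ on that subset. Then (8) gives $c_-+(1-\nu)k_*\in[\mu,L]$. Letting $\nu\downarrow0$, we get
$$c_-+k_*=c_-\frac{1-\tau}{1-\Lambda\tau}\in[\mu,L].$$
Positivity forces $\tau\notin[1/\Lambda,1]$. Also,
$$\Gamma_\Lambda(\tau)=\frac{c_+}{c_-+k_*}\in[\mu/L,L/\mu].$$
If $\tau>1$, then (5) gives $L/\mu\ge H(\Lambda)$. If $\tau<1/\Lambda$, the same bound follows from $1/\Gamma_\Lambda(\tau)=\Gamma_\Lambda(1/(\Lambda\tau))$. $\square$

## D Proofs for Section 5

### D.1 Three Distributions

Let $\pi\le a$ and $2a\le s\le t\le1/(4(1+\beta^2))$. Choose a set $B\supset\{Y=1\}$ of mass $\pi/a$, and consider three features.

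- $X^0=Y$.
- $X^1=\mathbf 1_B$. Its posterior is $a$ on $B$ and zero elsewhere.
- $X^2$ distinguishes three cells. The cell $A_1\subset B$ has mass $p$ and posterior $2t$. The cell $A_2\subset B$ has mass $(\pi-2pt)/s$ and posterior $s$. The remainder $A_3$ has posterior zero.

The first two cells fit inside $B$ because each has mass at most $\pi/(2a)$. Assume $\mathbb P(A_3)>0$. Let $S$ have condition number at most $\kappa$, and let $f^i$ be its maximizer for $X^i$.

**Lemma 14.** Suppose that $f^0$ classifies perfectly, $f^1>0$ on $B$, and $f^2\le0$ on $A_2$. Then
$$(1-\vartheta)s\le2\kappa a+(\kappa-1)t\sqrt{p/\mathbb P(A_3)},\qquad \vartheta\doteq\sqrt{\kappa(3\beta^2t^2+a)}. \tag{10}$$

*Proof.* We use Lemma 12 with $X=\omega$, so $V=-G$. Let $\eta_i$ be the posterior on $A_i$. Stationarity gives constants $w,w_1,w_2$ such that
$$V(f^0)=0,\qquad V(f^1)=w(a-Y)\mathbf 1_B,\qquad V(f^2)=\sum_{i=1}^2w_i(\eta_i-Y)\mathbf 1_{A_i}.$$
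Since $f^0\neq f^1$, strong concavity gives
$$0<\langle-V(f^1),f^0-f^1\rangle=w\pi(1-a)\big(f^0|_{Y=1}-f^0|_{Y=0}\big).$$
Thus $w>0$. Rescale so that $w=\mu=1$ and $L=\kappa$.

Put $d=V(f^2)-V(f^1)$ and $h=f^2-f^1$. By Lemma 12(b), $\mathbb Eq(d,h)\ge0$. For $i=1,2$, the function $h$ is constant on $A_i$, and there $d=\eta_i-a+(1-w_i)(Y-\eta_i)$. Therefore
$$\mathbb E[q(d,h)\mid A_i]=q(\eta_i-a,h|_{A_i})-(1-w_i)^2\eta_i(1-\eta_i).$$
Note also that $\max_hq(d,h)=(\kappa-1)^2d^2/(4\kappa)$. The three cells contribute to $\mathbb Eq(d,h)$ as follows.

- $A_1$ contributes at most $p(\kappa-1)^2t^2/\kappa$.
- On $A_2$, we have $h<0<s-a$, so $q(s-a,h)\le0$. Since $\mathbb P(A_2)s(1-s)\ge\pi/3$, this cell contributes at most $-(1-w_2)^2\pi/3$.
- On $A_3$, we have $d=-a\mathbf 1_B$, so this cell contributes at most $\kappa a\pi/4$.

Their sum is nonnegative, which gives $w_2\ge1-\vartheta$. If $w_2s\le2\kappa a$, then (10) follows.

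Otherwise, apply Lemma 12(c) to sets of negative examples. For $f^1$, comparing $B$ with its complement gives $f^1\ge-a$ everywhere. For $f^2$, comparing $A_2$ with $A_3$ gives $f^2\le-w_2s/\kappa$ on $A_3$.

On $A_3$, we thus have $h\le a-w_2s/\kappa$ and $d\ge-a$. It follows that
$$d-h\ge(w_2s-2\kappa a)/\kappa,\qquad d-\kappa h\ge w_2s-2\kappa a.$$
So $q(d,h)\le-(w_2s-2\kappa a)^2/\kappa$ on $A_3$. Summing the contributions again gives
$$\mathbb P(A_3)(w_2s-2\kappa a)^2\le p(\kappa-1)^2t^2,$$
which implies (10). $\square$

If a hypothesis of Lemma 14 fails, one of the following holds for the corresponding feature:
$$\begin{aligned}
&T(f^0)\le\pi &&\text{and}\quad t^\dagger=1/(1+\beta^2);\\
&T(f^1)=0 &&\text{and}\quad t^\dagger=a/(1+\beta^2a)\ge a/2;\\
&T(f^2)\le s/(1-2\beta^2t) &&\text{and}\quad t^\dagger\ge t .
\end{aligned} \tag{11}$$
For the last line, labeling $A_2$ positive gives $T\le\pi/\mathbb P(A_2)$, whereas labeling only $A_1$ positive gives $T=t$.

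### D.2 Proof of Theorem 10: Lower Bound

Suppose that $1\le\kappa\le c_0\pi^{-1/2}$, where $c_0=c_0(\beta)$ is sufficiently small. Set
$$t=\frac{\kappa^{-1/2}}{8(1+\beta^2)},\qquad s=\frac t4,\qquad a=\frac s{16\kappa}.$$
Since $\pi\le c_0^2\kappa^{-2}$, we have $\pi\le a$ and $\mathbb P(A_3)\ge1-p-\pi/s\ge1/2$. Also, $\vartheta\le1/2$. Inequality (10) would give
$$s/2\le s/8+4\sqrt2\,\beta c_0s,$$
which is false for small $c_0$.

Hence a case of (11) holds. In each case, (2) shows that the regret is at least $a/2=\Omega(\kappa^{-3/2})$. A surrogate with regret at most $\varepsilon$ must therefore have $\kappa>c_0\pi^{-1/2}$ or $\kappa=\Omega(\varepsilon^{-2/3})$. $\square$

### D.3 Proof of Theorem 10: Upper Bound

Theorem 5 gives $O(\pi^{-1/2})$. To obtain $O(\varepsilon^{-2/3})$, we prescribe an optimal score, a gradient and a value for every feature. We then interpolate these data by one convex function.

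Fix $\lambda\in(0,1]$ small enough that $v\doteq4\lambda^{3/2}/\beta$ satisfies $(1+\beta^2)v\le\lambda/3$.

*Step 1: the data.* For a feature $X$ and $b\ge0$, put
$$z=b\eta,\qquad y=bt^\dagger,\qquad u=\min\{z,v\},\qquad \zeta=(z-y)_+,\qquad F=u+\lambda z+\zeta .$$
By (1), $\mathbb E\zeta=py$. The quantity $\mathbb E[\eta F]$ increases continuously from zero with $b$. Hence there is a unique $b\in(0,1)$ with
$$\mathbb E[\eta F]=\lambda\pi(1-b). \tag{12}$$
For this $b$, define
$$W=\big(u,\ \sqrt\lambda\,z,\ \zeta,\ \sqrt p\,y,\ \sqrt{\lambda\pi}\,b\big)\in(L^2)^3\times\mathbb R^2,\qquad \rho=1+\lambda y/v,$$
$$f_X=F/\rho-v,\qquad g_X=\rho(z-bY),\qquad R_X=\tfrac12\|W\|^2 .$$
Note that $\mathbb E[g_X\mid X]=0$.

*Step 2: the signs.* We have $\rho f_X=(u-v)+\lambda(z-y)+\zeta$. If $y\ge v$, then $f_X$ thresholds at $t^\dagger$.

If $y<v$, then (12) gives $\lambda\pi(1-b)\le\pi(v+\lambda b)+pv$. This implies $b\ge1/3$, and so $t^\dagger<3v$. Therefore $f_X$ thresholds at $t^\dagger$ whenever $t^\dagger\ge3v$.

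*Step 3: comparing two features.* Use primes for a second feature $X'$, and let $\Delta$ denote primed minus unprimed quantities. We have
$$zu'\le uu'+v(z-u),\qquad z\zeta'\le\zeta\zeta'+y\zeta',\qquad \mathbb E[YF']=\lambda\pi(1-b').$$
Both inequalities are equalities when $X'=X$. Hence
$$\mathbb E[(z-bY)F']\le\langle W,W'\rangle+v\,\mathbb E(z-u)-\lambda\pi b .$$
When $X'=X$, equality holds and the left side is zero. It follows that
$$\|W\|^2=\lambda\pi b-v\,\mathbb E(z-u)\le\lambda\pi,\qquad \mathbb E[(z-bY)F']\le\langle W,\Delta W\rangle .$$

The choice of $v$ gives $\rho-1=\sqrt p\,y/(4\sqrt{\lambda\pi})$. Consequently,
$$1\le\rho\le\tfrac54,\qquad |\Delta\rho|\,\|W\|\le\tfrac14\|\Delta W\| .$$
Since $g_X$ is orthogonal to $f_X$ and to the constants,
$$\langle g_X,\Delta f\rangle\le\frac\rho{\rho'}\langle W,\Delta W\rangle\le\langle W,\Delta W\rangle+\tfrac14\|\Delta W\|^2 .$$
Also, $\Delta R=\langle W,\Delta W\rangle+\frac12\|\Delta W\|^2$. Thus $\Delta R-\langle g_X,\Delta f\rangle\ge\frac14\|\Delta W\|^2$.

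The maps $W\mapsto F$ and $W\mapsto z-bY$ are linear, with norms at most $\sqrt3$ and $\sqrt{2/\lambda}$. The bounds on $\rho$ then give
$$\|\Delta f\|\le\tfrac54\sqrt3\,\|\Delta W\|,\qquad \|\Delta g\|\le\tfrac32\sqrt{2/\lambda}\,\|\Delta W\| .$$
We conclude that
$$\Delta R-\langle g_X,\Delta f\rangle\ge\tfrac1{40}\big(\|\Delta f\|^2+\lambda\|\Delta g\|^2\big). \tag{13}$$

*Step 4: interpolation.* We use the smooth convex interpolation argument of Taylor et al. (2017); see also Azagra and Mudarra (2017). We write it out in order to verify law invariance. Put
$$\mu=\tfrac1{25},\qquad \ell=40/\lambda,\qquad \hat g_X=g_X-\mu f_X,\qquad \hat R_X=R_X-\tfrac\mu2\|f_X\|^2 .$$
Since $\mu/2+\mu^2/\ell\le1/40$, inequality (13) implies
$$\Delta\hat R-\langle\hat g_X,\Delta f\rangle\ge\|\Delta\hat g\|^2/(2\ell). \tag{14}$$
On $L^2$, define
$$N(x)=\sup_X\Big\{\hat R_X+\langle\hat g_X,x-f_X\rangle+\frac{\|\hat g_X\|^2}{2\ell}\Big\},$$
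$$S(f)=-\frac\mu2\|f\|^2-\min_x\Big\{N(x)+\frac\ell2\|f-x\|^2\Big\}.$$
The data are bounded, so $N$ is finite, convex and Lipschitz. Its Moreau envelope is convex with $\ell$-Lipschitz gradient. Hence $S$ has condition number at most $1+\ell/\mu=1+1000/\lambda$.

At $x_X=f_X-\hat g_X/\ell$, inequality (14) shows that the term indexed by $X$ attains the supremum. Thus $\hat g_X\in\partial N(x_X)$, and $x_X$ is the minimizer in the definition of $S(f_X)$. It follows that $G(f_X)=-g_X$. Since $\mathbb E[g_X\mid X]=0$, the score $f_X$ maximizes $S_X$.

The family of data is invariant under measure-preserving bijections of $\Omega$ that preserve $Y$, so $S$ is invariant too. Suppose that $(f,Y)$ and $(f',Y)$ have the same law. After both scores are rounded to a common grid, such a bijection maps one to the other, up to null sets. Refining the grid and using $L^2$-continuity gives $S(f)=S(f')$. So $S$ is a surrogate.

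By Step 2 and Lemma 4, $S$ is calibrated whenever $t^\dagger\ge3v$. For all other distributions, (2) gives
$$\mathcal U^\dagger<12(1+\beta^2)\lambda^{3/2}/\beta.$$
Taking $\lambda=c_1\varepsilon^{2/3}$, with $c_1=c_1(\beta)$ sufficiently small, completes the proof. $\square$

### D.4 Proof of Theorem 11

Since $\bar\kappa-1\le p^{-1/2}$, Theorem 5 gives $\alpha^*(\kappa)\ge(\kappa-1)\sqrt p$.

Conversely, let $S$ have condition number at most $\kappa$ and approximation ratio $\alpha\ge(\kappa-1)\sqrt p$. Set
$$a=\pi,\qquad t=\pi^{3/8},\qquad s=\alpha t(1-3\beta^2t).$$
Because $\kappa\ge2$, we have $s=\Omega(\pi^{7/8})$. For small $\pi$, these parameters are therefore admissible in App. D.1. By (2), each case of (11) would give a ratio below $\alpha$. Hence (10) holds.

Using $\kappa=O(\pi^{-1/2})$ and $\kappa\le2(\kappa-1)$, we find
$$\vartheta=O(\pi^{1/8}),\qquad \mathbb P(A_3)\ge1-p-\pi/s=1-O(\pi^{1/8}),\qquad \frac{2\kappa a}t=O(\pi^{1/8})(\kappa-1)\sqrt p .$$
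Dividing (10) by $t$ gives $\alpha\le(1+O(\pi^{1/8}))(\kappa-1)\sqrt p$. $\square$
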